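# The Price of Reusing a Sketch in Active Kernel Ridge Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sketched active learning selects training points using a randomly projected predictive variance, and then extends the same projection to the selected points. The design therefore depends on the sketch. We determine how many rows a Gaussian sketch needs in order to withstand any such dependence. For the Gaussian kernel on an interval there is a sharp threshold, exactly $(1+\sqrt3)/2$ times the threshold for independent designs. For general kernels we give upper and lower bounds that match up to constants and the omission of one eigenvalue.

## I. INTRODUCTION

The predictive variance of kernel ridge regression (KRR) is a common score for deciding which points to label, but computing it from $n$ points takes $O(n^3)$ time. Building on [2], Liu, Honorio and Cheng [1] approximate it using an $m\times n$ random matrix $S$. In their active learning algorithm, the approximate variance determines the next points, and $S$ is enlarged rather than redrawn. This reuse is what makes an update cost $O(mn)$.

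Reuse also makes the kernel matrix a function of $S$. The conditions assumed in [1] are justified when the two are independent, as are the standard bounds for random projections [2], [3]. Sequential dependence can be costly: in regression it can force an information gain term into confidence bounds [4], [5]. For the Gaussian kernel with ridge parameter $\lambda$, the information gain exceeds the effective dimension by a factor of order $\log(1/\lambda)$.

In this paper, we ask how large $m$ must be when each point may be chosen after seeing the existing sketch. For the Gaussian kernel on an interval, the necessary and sufficient increase is a factor of
$$\kappa_*=\frac{1+\sqrt3}{2}=1.366\ldots$$
For splines, and for exponentially decaying eigenvalues, the usual order of $m$ still suffices. For some other spectra the increase is unbounded. The upper bounds cover every selection rule, including that of [1].

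## II. PRELIMINARIES

Let $\mathcal H$ be a separable reproducing kernel Hilbert space on $\mathcal X$, with kernel $\mathcal K$. Given $X_1,\dots,X_n$, put
$$\Phi f=n^{-1/2}(f(X_i))_{i\le n},\qquad \|f\|_n=|\Phi f|,\qquad K=\Phi\Phi^*,$$
where $|\cdot|$ is the Euclidean norm. Thus $K_{il}=\mathcal K(X_i,X_l)/n$. Its eigenvalues are $\hat\mu_1\ge\hat\mu_2\ge\cdots$, padded with zeros, and $d_\lambda=\operatorname{tr}K(K+\lambda I)^{-1}$.

With noise variance $\sigma^2$ and $k(x)=(\mathcal K(x,X_i))_{i\le n}$, the predictive variance of KRR is
$$V_1(x)=\frac{\sigma^2}{n^2}\,|(K+\lambda I)^{-1}k(x)|^2 .$$
The letters $c,C$ denote positive constants that may change from line to line.

## III. RANDOMLY PROJECTED VARIANCE UNDER SEQUENTIAL DESIGN

By the Woodbury identity, the projected variance of [1] equals
$$V_2(x)=\frac{\sigma^2}{n^2}\,|(\widetilde K+\lambda I)^{-1}k(x)|^2,\qquad \widetilde K=KS^\top(SKS^\top)^+SK .$$
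We measure its accuracy by the least $\Lambda\ge1$ such that $V_1/\Lambda\le V_2\le\Lambda V_1$ throughout $\mathcal X$.

**Assumption A1 (sequential design).** There is a filtration $(\mathcal F_i)$ such that $X_i$ is $\mathcal F_{i-1}$-measurable. The $i$th column $S_i\sim N(0,I_m)$ of $S$ is $\mathcal F_i$-measurable and independent of $\mathcal F_{i-1}$. Also, $m\ge3$.

The selection rule may use earlier labels and earlier columns, and may work in batches. Rows appended later on a fixed schedule, as in [1], are covered: regard their entries as drawn with each column but not yet consulted.

Call $f$ *hidden* if $S\Phi f=0$. If $P$ is the projection onto the hidden functions, then $K-\widetilde K=\Phi P\Phi^*$. Hence
$$\Delta:=\|K-\widetilde K\|=\max\{\|f\|_n^2:\ f\text{ hidden},\ \|f\|_{\mathcal H}\le1\}.$$

**Lemma 3.1.**

(i) $\Lambda\le(1+\Delta/\lambda)^2$.

(ii) Suppose $z^\top(K+\lambda I)z\ge A\,z^\top(\widetilde K+\lambda I)z$ for some $z\ne0$ and $A>1$. Then
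$$\sum_iV_2(X_i)\ge\frac{(A-1)^2}{d_\lambda}\sum_iV_1(X_i).$$
For the linear kernel on the unit ball of $\ell_2$, we also have $\Lambda\ge A^2$.

(iii) Let $f\neq0$ be hidden and let $b<1$. Suppose $|\langle f,h\rangle_{\mathcal H}|\le b\|f\|_{\mathcal H}$ whenever $\|h\|_{\mathcal H}^2+\|h\|_n^2/\lambda\le1$. Then (ii) applies with $A=b^{-2}$.

*Proof.* (i) The matrix $(\widetilde K+\lambda I)^{-1}(K+\lambda I)$ and its inverse are both within $\Delta/\lambda$ of $I$.

(ii) Some $v\ne0$ satisfies $(K+\lambda I)v=A'(\widetilde K+\lambda I)v$ with $A'\ge A$. Hence
$$\sum_iV_2(X_i)=\sigma^2\|(\widetilde K+\lambda I)^{-1}K\|_F^2\ge\sigma^2(A-1)^2,$$
whereas $\sum_iV_1(X_i)\le\sigma^2d_\lambda$. Since $A'>1$, the vector $v$ lies in the range of $K$. For the linear kernel we can therefore choose $k(x)$ proportional to $(K+\lambda I)v$.

(iii) Normalize $\|f\|_{\mathcal H}=1$. The hypothesis says that $\delta:=\lambda\langle f,(\Phi^*\Phi+\lambda I)^{-1}f\rangle_{\mathcal H}\le b^2$. Take $z=(K+\lambda I)^{-1}\Phi f$, so that $z^\top(K+\lambda I)z=z^\top\Phi f=1-\delta$. Since $\widetilde K\preceq K-(\Phi f)(\Phi f)^\top$, we get $z^\top(\widetilde K+\lambda I)z\le\delta(1-\delta)$. ∎

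Our setting departs from earlier work in three respects. First, [1] bounds $|V_1-V_2|$ by $C\sigma^2/(n\lambda)$, which for bounded kernels also bounds $V_1$ itself, so we ask for relative accuracy. Second, adaptive guarantees are known for resampled Nyström dictionaries [6] and for row sampling [7]. They concern different sketches and carry extra logarithmic or dimension factors. Third, attacks on linear sketches such as [8] query the same columns repeatedly, whereas here each point is chosen before its column is drawn.

We use the method of mixtures as in [4]. Our lower bounds are in the spirit of Lattimore's adaptive covariates [5] and use Kaczmarz-type projections. Geometric means of eigenvalues also appear, through a different argument, in the analysis of pivoted Cholesky [9].

## IV. MAIN RESULTS

We first bound $\Delta$ by a quantity computable from the sketch. Let $\nu_1\ge\dots\ge\nu_m$ be the eigenvalues of $SKS^\top/m$, and put
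$$\mathcal G=(\nu_1\cdots\nu_{m-2})^{1/(m-2)}.$$

**Theorem 4.1.** There is an absolute constant $C$ such that, under Assumption A1, the following hold for all fixed $g,\tau,\Gamma>0$.

(a) $\mathbb P(\mathcal G\le g,\ \Delta\ge Cg)\le e^{-m}$.

(b) Outside an event of probability $2e^{-m}$,
$$\log\det(I+K/\tau)\le\Gamma\quad\Longrightarrow\quad\Delta\le C\tau\,(1+\Gamma/m)\,e^{\Gamma/(m-2)}.$$

Part (b) remains useful when $\Gamma\gg m$, because a small $\tau$ can offset the exponential factor. This allows $m$ to be far below the information gain.

*Proof.* Let $Z$ be a centered Gaussian process with covariance $\mathcal K$, independent of $\mathcal F_n$, and set $z_i=n^{-1/2}Z(X_i)$. Given $Z$, the sequence $(z_i)$ is predictable. Given the design and $S$, we have $z\sim N(0,K)$.

(a) Let $q=(m-2)/2$, $G\sim N(0,I_m)$ and $\psi(y,a)=\mathbb E|y+\sqrt a\,G|^{-2q}$. If $p_v$ is the $N(0,vI_m)$ density, then $|y|^{-2q}=c_m\int_0^\infty p_v(y)\,dv$. Thus $\psi(y,a)=c_m\int_a^\infty p_v(y)\,dv$ is nonincreasing in $a$. Since $z_i^2+(a-z_i^2)_+\ge a$, the process
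$$\psi\Big(\sum_{l\le i}z_lS_l,\ \Big(mt-\sum_{l\le i}z_l^2\Big)_+\Big)$$
is a nonnegative supermartingale for each $t>0$. Using $\mathbb E|G|^{-2q}\le(C/m)^q$, we obtain
$$\mathbb E\big[|Sz|^{-2q}\,\mathbf 1\{|z|^2\ge mt\}\big]\le\big(C/(m^2t)\big)^q.\tag{1}$$

Now condition on the design and $S$. Given also $Sz$, the vector $z$ is Gaussian with covariance $K-\widetilde K$. If $\Delta\ge t$, its component along a top eigenvector of this covariance shows that $|z|^2\ge mt$ has conditional probability at least $\mathbb P(\chi_1^2\ge m)\ge C^{-m}$.

Moreover, $|Sz|^2$ is distributed as $m\sum_i\nu_iG_i^2$. The event that $\nu_iG_i^2\le\nu_{m-2}$ for all $i$ has probability at least $2^{-m}(\nu_{m-2}/\mathcal G)^q$. So the conditional mean of $|Sz|^{-2q}$ is at least $2^{-m}(m^2\mathcal G)^{-q}$. This extends to $\mathcal G=0$ by monotone convergence.

Substituting into (1) and using $m\le6q$ gives $\mathbb P(\mathcal G\le g,\Delta\ge t)\le(Cg/t)^q$, which proves (a).

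(b) For a unit vector $v$, predictability gives $\mathbb E\exp(v^\top Sz/\sqrt\tau-|z|^2/(2\tau))=1$. Integrating over $z$ first yields
$$\mathbb E\big[\det(I+K/\tau)^{-1/2}e^{v^\top Mv/2}\big]=1,\qquad M=SK(K+\tau I)^{-1}S^\top .$$
Apply Markov's inequality on a $1/2$-net of size $5^m$. With probability at least $1-e^{-m}$,
$$\|M\|\le4\big(\log\det(I+K/\tau)+6m\big).$$
Since $m\nu_i\le\|M\|(\hat\mu_i+\tau)$, the hypothesis then gives $\mathcal G\le24\tau(1+\Gamma/m)e^{\Gamma/(m-2)}$. Now apply (a). ∎

Next we identify the required projection dimension. For a nonzero, nonnegative, nonincreasing summable sequence $\mu$, define
$$D_\lambda(\mu)=\inf_{t\ge1}\ \frac1t\sum_i\log\Big(1+\frac{e^t\mu_i}{\lambda}\Big).$$

**Theorem 4.2.** There are absolute constants $c,C$ with the following properties.

(a) Under Assumption A1, if $0<\epsilon<1$ and $m\ge3+CD_\lambda(\mu)/\epsilon$, then
$$\mathbb P(\hat\mu_i\le\mu_i\text{ for all }i,\ \Lambda>1+\epsilon)\le2e^{-m}.$$

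(b) Suppose $\sum_i\mu_i\le1$, $\lambda\le c\mu_1$ and $C\le m\le cD_\lambda(\mu_2,\mu_3,\dots)$. For all large $n$, there is a sequential design for the linear kernel on the unit ball of $\ell_2$ such that
$$\mathbb P(\hat\mu_i\le\mu_i\text{ for all }i,\ \Lambda\ge100)\ge1/2 .$$

The two dimensions differ by a factor of at most $1+\mu_1/\mu_2$. The bounds therefore match whenever the first two eigenvalues are comparable.

*Proof.* Write $D=D_\lambda(\mu)$, and choose $t\ge1$ at which the defining sum is at most $2Dt$. For $0<\delta<1$, concavity of the logarithm lets us apply Theorem 4.1(b) with $\tau=\delta\lambda e^{-t}$ and $\Gamma=2Dt/\delta$. If $m-2\ge4D/\delta$, it gives
$$\Delta\le C\delta\lambda e^{-t}(1+t/2)e^{t/2}\le C\delta\lambda .$$
Take $\delta=c\epsilon$ and use Lemma 3.1(i). Part (b) is proved in Appendix A. ∎

For the Gaussian kernel we find the exact threshold. Any fixed bandwidth and compact interval reduce to the following case by an affine change of variable.

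**Theorem 4.3.** Let $\mathcal K(x,x')=e^{-(x-x')^2/2}$ on $[-R,R]$. Let $\lambda\to0$ with $n\lambda\ge1$, and define $s$ by $s^s=1/\lambda$. Suppose $m/s\to\kappa\in(0,\infty)$.

(a) If $\kappa>\kappa_*$, then $\Lambda\to1$ in probability, uniformly over sequential designs.

(b) If $\kappa<\kappa_*$, there are $\eta>0$ and sequential designs for which, with probability tending to one,
$$\sum_iV_2(X_i)\ge\lambda^{-\eta}\sum_iV_1(X_i).$$

(c) For designs independent of $S$, both statements hold with $\kappa_*$ replaced by $1$.

Here $s\sim\log(1/\lambda)/\log\log(1/\lambda)$. The constant comes from the inequality
$$u+\sqrt{2u(v-u)}\le\kappa_*v\qquad(0\le u\le v).\tag{2}$$
It follows from Cauchy–Schwarz and $(u-v/2)^2+u(v-u)=v^2/4$. Equality holds at $u=\beta v$, where $\beta=(3+\sqrt3)/6$. In the extremal design, $u$ is the number of zeros of a hidden function.

*Proof.* Write $a\lessapprox b$ for $a\le C^sb$, and $a\approx b$ if both directions hold. The constant may depend on fixed parameters. Note that $i!\approx s^i$ for $i=O(s)$.

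The space $\mathcal H$ consists of the functions $f=e^{-x^2/2}F$, where $F=\sum_ia_ix^i$ and $\|f\|_{\mathcal H}^2=\sum_ii!\,a_i^2<\infty$ [10]. In particular, $|F(z)|\le\|f\|_{\mathcal H}e^{|z|^2/2}$ on $\mathbb C$. Truncating the series shows that every design satisfies
$$\sum_{i>r}\hat\mu_i\le\sum_{i\ge r}\frac{R^{2i}}{i!}\lessapprox s^{-r}\quad(r=O(s)),\qquad d_\lambda\le3s\ \text{ for large }s.\tag{3}$$
We also use a consequence of Lagrange's interpolation formula.

**(I)** Let $l=O(s)$. A polynomial of degree at most $l$ that is bounded by $1$ at $l+1$ equispaced points of $[-R,R]$, with spacing of order $1/s$, has coefficients $\lessapprox1$.

*Part (c).* For independent designs and $m=r+p$ with $r,p\ge2$, [3, Theorem 10.6] states that, given the design,
$$\mathbb E\sqrt\Delta\le\Big(1+\sqrt{\frac r{p-1}}\Big)\sqrt{\hat\mu_{r+1}}+\frac{e\sqrt m}{p}\Big(\sum_{i>r}\hat\mu_i\Big)^{1/2}.\tag{4}$$
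With $p=2$ this is $\lessapprox s^{-m/2}$, which settles $\kappa>1$.

For $\kappa<1$, spread the design evenly over $m+1$ equispaced points. Then (I) gives $\hat\mu_{m+1}\gtrapprox s^{-m}$. As $\widetilde K$ has rank at most $m$, Lemma 3.1(ii) applies with $A\gtrapprox s^{s-m}$.

*Part (a).* Fix $0<\delta<1$ with $\kappa>(1+\delta)\kappa_*$. It suffices to show that $\mathbb P(\Delta\ge\lambda^{1+\delta})\to0$. On this event, take a hidden $f=e^{-x^2/2}F$ with $\|f\|_{\mathcal H}=1$ and $\|f\|_n^2=\Delta$. Put $M=\max_{|z|=R}|F(z)|\ge\sqrt\Delta\ge s^{-s}$.

We first factor out the zeros of $F$. The three circles theorem with radii $R$, $8R$ and $\sqrt s$ gives $\max_{|z|=8R}|F|\lessapprox M$. Let $\omega$ be the monic real polynomial whose roots are the zeros of $F$ in $|z|\le2R$. Let $j$ be its degree and $Q=F/\omega$. Then
$$M(3R)^{-j}\le\max_{|z|\le R}|Q|\le\max_{|z|\le8R}|Q|\le C^sM(6R)^{-j}.$$
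Hence $j=O(s)$, and both maxima are $\approx M$. Apply Harnack's inequality to the nonnegative harmonic function $\log(\max_{|z|\le2R}|Q|/|Q|)$ on $|z|\le2R$. It gives $|Q|\gtrapprox M$ on $|z|\le R$. Also, $|Q|\lessapprox s^{-j/2}$ on $|z|=\sqrt s$. Therefore
$$\|\omega\|_n^2\lessapprox\Delta/M^2,\qquad M^2\lessapprox s^{-j}.\tag{5}$$
Set $u=\max(0,\lfloor-\log_sM^2\rfloor)$ and $v=\lfloor-\log_s\Delta\rfloor$. Then $M^2\approx s^{-u}$ and $\Delta\approx s^{-v}$, with $0\le u\le v\le(1+\delta)s$ and $j\le u+o(s)$.

Next we change the kernel. Let $\mathcal H_u$ have squared norm $\sum_i(i!+s^uR^{2i})a_i^2$, and define $K_u$ and $\Delta_u$ from the same design and sketch. Parseval's identity gives $\|f\|_{\mathcal H_u}^2\le1+s^uM^2\le C$, so
$$\Delta_u\gtrapprox s^{-v}.\tag{6}$$
Every eigenvalue of $K_u$ is at most $\sum_iR^{2i}/(i!+s^uR^{2i})\lessapprox s^{-u}$.

For $i\ge j$, consider $h=e^{-x^2/2}H$ in the unit ball of $\mathcal H_u$, with $H$ divisible by $\omega(z)z^{i-j}$. Divisibility imposes at most $i$ real linear conditions. The maximum principle on $|z|=\sqrt s$ gives $|h(x)|\lessapprox|\omega(x)|(C/s)^{i/2}$ on $[-R,R]$. By (5) and the min–max principle,
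$$\hat\mu_{i+1}(K_u)\lessapprox s^{u-v}(C/s)^i\qquad(i\ge j).$$
Take $\tau=s^{u-v-m}$. Use the first eigenvalue bound for $i<\max(j,u)$ and the second for the remaining indices. This yields
$$\log\det(I+K_u/\tau)\le\Big[u(m+v-2u)+\tfrac12(m-u)^2+o(s^2)\Big]\log s,$$
with a deterministic error term, uniform in $u$ and $v$.

Apply Theorem 4.1(b) to each of the $O(s^2)$ possible pairs $(u,v)$. Outside an event of probability $O(s^2e^{-m})$, comparison with (6) gives
$$m-u\le\frac{u(m+v-2u)+(m-u)^2/2}{m}+o(s).$$
Equivalently, $(m-u)^2\le2u(v-u)+o(s^2)$. By (2), $m\le\kappa_*(1+\delta)s+o(s)$, which contradicts the choice of $\delta$.

Part (b) is proved in Appendix B. ∎

**Example 1.** For the periodic Sobolev kernel of order $\alpha$, truncating the Fourier series gives $\hat\mu_i\le Ci^{-2\alpha}$ for every design. Thus $D_\lambda\le C\lambda^{-1/(2\alpha)}$. At $\lambda\asymp n^{-2\alpha/(2\alpha+1)}$, a dimension of order $n^{1/(2\alpha+1)}/\epsilon$ gives $\Lambda\le1+\epsilon$ with high probability under every selection rule. For periodic cubic splines this is $n^{1/5}/\epsilon$.

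**Example 2.** Suppose $\hat\mu_i\le Ce^{-\alpha i^p}$ for every design. Theorem 4.1(b) with $\tau=e^{-\alpha m^p}$ gives $\log\Delta\le-(1-o(1))\alpha m^p/(1+p)$. So
$$m\ge(1+\epsilon)(1+p)^{1/p}\big(\alpha^{-1}\log(1/\lambda)\big)^{1/p}$$
suffices for $\Lambda\to1$. The factor $(1+p)^{1/p}$ is always less than $e$.

**Example 3.** Let $N=\lceil\log(1/\lambda)\rceil$. Take $\mu_1=\mu_2=1/4$, followed by $N$ eigenvalues equal to $\lambda/N$. For independent designs, (4) shows that a bounded $m$ achieves any fixed accuracy and confidence as $\lambda\to0$. However, splitting at $t=2\log N$ gives $D_\lambda(\mu_2,\mu_3,\dots)\ge cN/\log N$. Here the price of reuse is unbounded.

## V. CONCLUDING REMARKS

The lower bounds use rules that inspect the sketch deliberately. We do not claim that the variance-weighted rule of [1] attains them, and its own threshold may be smaller. Theorem 4.3 is asymptotic in a slowly growing parameter, and we have not studied it numerically. Our proofs also use Gaussianity of $S$. Other sketch distributions, and the exact constant in several dimensions, are left open.

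## APPENDIX

Both rules below maintain a candidate function and sample where it vanishes. This leaves the sketch of the candidate unchanged, but supplies fresh random directions in which to reduce it. If a required event fails, the rule stops and fills the design arbitrarily.

### A. A Selection Rule for a Prescribed Spectrum

We prove Theorem 4.2(b). A *move* $a\in\ell_2$ consists of $N_a=\lceil n|a|^2\rceil$ copies of the point $a\sqrt{n/N_a}$. It adds $aa^\top$ to $\Phi^*\Phi$ and $ga^\top$ to $S\Phi$, where $g\sim N(0,I_m)$ is fresh. Our moves have total squared norm at most $1/3$, and their number does not depend on $n$. They therefore fit for large $n$, and we pad with zeros.

Put $E=100\lambda$ and
$$L_i=\big\lfloor\log_4(\mu_i/(10^4E))\big\rfloor_+,\qquad L=\sum_{i\text{ even}}L_i,\qquad t=1+\frac L{400m},\qquad\tau=\lambda e^{-t}.$$
Start with $u=e_1$ and the move $\sqrt E\,e_1$. The residual $r=S\Phi u$ satisfies $|r|^2\le2mE$ with probability at least $0.99$.

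**Reducing the residual.** For each even $i$ and each $0\le l<L_i$, put $w^2=10^4E\,4^l$ and make the move $w(e_i-u_ie_1)$. It is orthogonal to $u$, so $r$ is unchanged. Let $J=S\Phi e_i$, a centered Gaussian vector with coordinate variance in $[w^2,4w^2/3]$. If $mw^2/2\le|J|^2\le2mw^2$, subtract $\langle r,J\rangle/|J|^2$ from $u_i$.

Given the past, $\langle r,J\rangle$ is normal with variance $w^2|r|^2$. Its modulus is thus at least $w|r|/10$ with probability at least $0.92$. So each step multiplies $|r|^2$ by at most $1-1/(200m)$ with probability at least $0.9$, and never increases it. By Markov's inequality, at least half of the steps succeed with probability at least $0.8$. In that case $|r|^2\le600m\tau$.

A step that lowers $|r|^2$ by $d$ moves $u_i$ by at most $\sqrt{2d/(mw^2)}$. Cauchy–Schwarz gives $\sum_{i\text{ even}}\sup u_i^2\le6\cdot10^{-4}$, where the supremum is over time.

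**Cancelling the residual.** For odd $i\ge3$, let $w_i=\min(\mu_i/3,\tau)$, and let $W=\sum w_i$. For every $i\ge2$,
$$\log(1+\mu_i/\tau)\le C\big(t\min(1,\mu_i/\tau)+L_i\big).$$
Summing and using monotonicity gives $D_\lambda(\mu_2,\mu_3,\dots)\le C(m+W/\tau)$. If $c$ is small, then $W\ge C_1m\tau$ with $C_1$ as large as we wish. This remains true after restricting to finitely many indices.

Make the corresponding moves $\sqrt{w_i}\,e_i$. Bernstein's inequality and a net give $\sum w_ig_ig_i^\top\succeq(W/2)I$ with probability at least $0.99$. We can then cancel $r$ using odd coordinates of total squared size at most $1200/C_1$. The resulting $u$ is hidden, and $|u-e_1|\le0.1$.

Every $h$ in Lemma 3.1(iii) has $|h_1|\le\sqrt{\lambda/E}=0.1$. So that lemma applies with $b=0.2$, giving $\Lambda\ge625$.

Finally, the compression of $\Phi^*\Phi$ to $e_1^\perp$ is diagonal, with entries at most $\mu_i/3$ for $i\ge2$. The remaining diagonal entry is at most $E+2\cdot10^{-4}\mu_1\le\mu_1/3$. Interlacing gives $\hat\mu_i\le\mu_i$ for $i\ge2$. Also $\hat\mu_1\le(\mu_1+\mu_2)/3$, and the trace is at most $1/3$. ∎

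### B. A Selection Rule Attaining the Gaussian Threshold

We prove Theorem 4.3(b) by constructing a function to which Lemma 3.1(iii) applies. We may assume $1<\kappa<\kappa_*$. Indeed, the rule can simulate extra rows, and a function hidden from the larger sketch is hidden from $S$.

Let $j=\lfloor\beta s\rfloor$ and $L=m-j$. The equality case of (2) gives
$$\beta+\frac{(\kappa-\beta)^2}{2\beta}<1.\tag{7}$$
Fix a small $\eta>0$, and put $\zeta=s^{-\eta s}$ and $N=\lceil n\lambda s^j\zeta^{-2}\rceil$. Note that $C^s\zeta\to0$ for every fixed $C$. Constants may depend on $\eta$, except those in terms written $O(\eta s)$.

**Step 1: The candidate.** Take $m+1$ equispaced points spanning $[-R/2,R/2]$. Call the first $L+1$ of them $x_0,\dots,x_L$, and collect the others in $\xi^0\in\mathbb R^j$. For $\theta=(\xi,p)\in\mathbb R^j\times\mathbb R^L$, define
$$f_\theta(x)=e^{-x^2/2}\prod_{b=1}^j(x-\xi_b)\Big(1+\sum_{a=1}^Lp_ax^a\Big).$$
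Let $\Theta$ be the ball of radius $\zeta$ about $\theta^0=(\xi^0,0)$. On $\Theta\times[-R,R]$, this function and its first two derivatives are $\lessapprox1$. The grid spacing gives $|f_\theta(x_l)|\gtrapprox1$ and $|f_\theta'(\xi_b)|\gtrapprox1$.

Define the residual $\mathcal R(\theta)=N^{-1/2}\sum_iS_if_\theta(X_i)$, summing over the points chosen so far. First sample each $x_l$ exactly $N$ times. This contributes $\mathcal R_0(\theta)=G_0(f_\theta(x_l))_{l=0}^L$, where $G_0$ is a standard Gaussian matrix.

A *round of weight* $w\ge1$ samples each current root $\xi_b$ exactly $\lceil Nw^2/f_\theta'(\xi_b)^2\rceil$ times. The normalized sums of the new columns, with suitable signs, form a fresh $m\times j$ standard Gaussian matrix $G$. Provided $\|G\|\le3\sqrt m$, the contribution of the round to $\mathcal R$ has three properties:

- Its value and its $p$-derivative vanish at the current $\theta$.
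- Its second derivatives on $\Theta$ are $\lessapprox w$.
- Its $\xi$-derivative is within $C^s\zeta w$ of $wG$ throughout $\Theta$.

**Step 2: The rate of descent.** A *phase* begins with a round of weight $W_0$. Round $t+1$ has weight $W_t/\sqrt s$, where $W_t^2=(1+1/s)^tW_0^2$. Let $J_t$ be the sum of $wG$ over rounds $0,\dots,t$ of the phase. Then $J_t/W_t$ is standard Gaussian.

The phase also uses a deterministic nondecreasing sequence of integers $0\le a_t\le L-\eta s$. If some $a_t>0$, it uses an $m\times L$ matrix $B$, fixed beforehand, with $\sigma_{\min}(B)\gtrapprox1$. Write $B_a$ for its first $a$ columns and $Q_a$ for the projection onto their orthogonal complement, with $Q_0=I$.

After round $t$, let $r_t$ be the current residual. Update $\xi$ and the first $a_t$ coordinates of $p$ by the minimizer of
$$|r_t+B_{a_t}\delta p+J_t\delta\xi|.\tag{8}$$
Call the minimizing remainder $\bar r_t$.

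There will be $O(s^2\log s)$ rounds. Each estimate below fails with probability at most $Ce^{-cs}$, so we may assume that they all hold. The matrices $G_0$, $G$ and $J_t/W_t$ have norm at most $3\sqrt m$. With $a=a_t$, the matrix $H=Q_aJ_t/W_t$ is an $(m-a)\times j$ standard Gaussian matrix in suitable coordinates, so $\sigma_{\min}(H)\ge c\sqrt s$. Consequently,
$$|\delta\xi|\lessapprox|r_t|/W_t,\qquad|\delta p|\lessapprox|r_t|.\tag{9}$$

The next round replaces $H$, up to scale, by $H'=H+s^{-1/2}Q_aG$. Thus $H'^\top H'\preceq(1+o(1))H^\top H$. If $\bar r_t\ne0$, the unit vector $v=\bar r_t/|\bar r_t|$ is orthogonal to $B_a$ and $H$. Its squared projection onto the range of $H'$ is
$$s^{-1}g^\top(H'^\top H')^{-1}g,\qquad g=G^\top v\sim N(0,I_j),$$
where $g$ is independent of the past. The diagonal entries of $(H^\top H)^{-1}$ are reciprocals of $\chi^2_{L-a+1}$ variables, and its norm is $O(1/s)$. Chi-squared concentration and Bernstein's inequality therefore bound this squared projection below by $(1-\eta/2)j/(s(L-a))$.

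In each phase we will check that
$$|r_{t+1}-\bar r_t|\lessapprox\zeta|r_t|.\tag{10}$$
Given a deterministic $\rho_0\ge|r_0|$, define
$$\rho_{t+1}^2=\rho_t^2\exp\Big(-\frac{(1-\eta)j}{s(L-a_t)}\Big).\tag{11}$$
The error in (10) is negligible compared with the slack of order $\eta/s$ in (11). Increasing $a_t$ only improves (8). Induction then gives $|\bar r_t|\le\rho_t$ and $|r_t|\le2\rho_t$. The checks of (10) and of $\theta\in\Theta$ below are part of this induction.

**Step 3: The first phase.** Start at $\theta^0$, with $a_t=0$, $W_0=\zeta^{-5}$ and $\rho_0=\zeta^{-1}$. Stop when $\rho_t\le\zeta^4$. In this phase, use the modified residual $\mathcal R(\theta)-\mathcal R_0(\theta)+\mathcal R_0(\theta^0)$.

Its $\xi$-derivative is within $C^s\zeta W_t$ of $J_t$, so (9) implies (10). By (9), $|\theta-\theta^0|\lessapprox\zeta^4$ throughout. At the end, the true residual is $\lessapprox\zeta^4$, and (11) gives $\log_sW_t^2=O(\eta s)$.

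Let $B=\partial_p\mathcal R$ at the end of this phase. We claim that $\sigma_{\min}(B)\gtrapprox1$ with probability tending to one. Put $v_a=(x_l^af_{\theta^0}(x_l))_l$. By (I), $\sigma_{\min}[v_0,\dots,v_L]\gtrapprox1$. Let $U$ hold the coordinates of the projections of $v_1,\dots,v_L$ in an orthonormal basis of $v_0^\perp$. Then $\sigma_{\min}(U)\gtrapprox1$ as well.

The modified residual depends on $G_0$ only through $G_0v_0$. Hence
$$B=(G'+B')U+O(C^s\zeta^4),$$
where $G'$ is an $m\times L$ standard Gaussian matrix independent of $B'$. With probability tending to one, each column of $G'+B'$ is at distance at least $1$ from the span of the others, since that span has codimension at least $j+1$. Thus $\sigma_{\min}(G'+B')\ge L^{-1/2}$, proving the claim.

**Step 4: The second phase.** Now use the true residual. Let $W_0$ be $\zeta^{-1}$ times the last $W_t$ of the first phase. Take $\rho_0=\zeta^3$ and
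$$a_t=\min\big\{\lfloor\log_s(\rho_0^2/\rho_t^2)\rfloor,\ L-\lceil\eta s\rceil\big\}.$$
Stop when $\rho_t\le\zeta^3s^{-L/2}$.

Earlier samples contribute $\lessapprox\zeta W_0$ to $\partial_\xi\mathcal R$, which is therefore within $C^s\zeta W_t$ of $J_t$. The derivative $\partial_p\mathcal R$ does not depend on $p$, and a round does not change it at the current point. During an update it changes by $\lessapprox W_t|\delta\xi|\lessapprox|r_t|$. So it stays within $C^s\zeta^3$ of $B$. These bounds and (9) prove (10), and $|\theta-\theta^0|\lessapprox\zeta^3$ throughout.

By (11), the number of rounds with $\lfloor\log_s(\rho_0^2/\rho_t^2)\rfloor=a$ is at most
$$1+\frac{(L-a+\lceil\eta s\rceil)\,s\log s}{(1-\eta)j}.$$
Each round multiplies $W_t^2$ by at most $e^{1/s}$. Summing over $0\le a<L$, the final value $W$ satisfies
$$\log_sW^2\le\frac{L^2}{2j}+O(\eta s).$$
The total number of samples is thus $\lessapprox NW^2\le n\,s^{-s+j+L^2/(2j)+O(\eta s)}$. By (7), it is less than $n$ when $\eta$ is small and $s$ is large.

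**Step 5: Exact cancellation.** For the final matrix $J$, the matrix $Q_LJ/W$ is a $j\times j$ standard Gaussian matrix. The column-distance argument bounds its least singular value below by $s^{-2}$, with probability tending to one.

Repeat (8) with $a=L$, without further sampling. Now $\bar r_t=0$, while (9) and (10) still hold. The iterates converge geometrically to a point $\theta^*=(\xi^*,p^*)\in\Theta$ with $\mathcal R(\theta^*)=0$. The coordinate $p_a$ has moved only when the residual was $O(\zeta^3s^{-a/2})$, so
$$|p_a^*|\lessapprox\zeta^3s^{-a/2}.\tag{12}$$
Fill the rest of the design with copies of $\xi_1^*$. Then $f=f_{\theta^*}$ is hidden.

**Step 6: Failure of the projected variance.** Put $f^\circ=f_{(\xi^*,0)}$. Its polynomial factor is monic of degree $j$, with coefficients $\lessapprox1$. Thus $\|f^\circ\|_{\mathcal H}\approx s^{j/2}$, and (12) gives $\|f-f^\circ\|_{\mathcal H}\lessapprox\zeta^3s^{j/2}$.

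Let $h=e^{-x^2/2}\sum_ih_ix^i$ satisfy $\|h\|_{\mathcal H}^2+\|h\|_n^2/\lambda\le1$. Each of the $m+1$ original grid points was sampled at least $N$ times, so $|h|\le\zeta s^{-j/2}$ there. The terms of degree above $m$ contribute $\lessapprox s^{-m/2}\le\zeta s^{-j/2}$. By (I), $|h_i|\lessapprox\zeta s^{-j/2}$ for $i\le m$. Hence
$$|\langle f,h\rangle_{\mathcal H}|\lessapprox\zeta s^{j/2}\lessapprox\zeta\|f\|_{\mathcal H}.$$
Lemma 3.1 and (3) now give
$$\frac{\sum_iV_2(X_i)}{\sum_iV_1(X_i)}\gtrapprox\zeta^{-4}=\lambda^{-4\eta}.$$
The ratio therefore exceeds $\lambda^{-\eta}$ for large $s$. ∎
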